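# First-Order MAML Keeps a Perfect Initialization Only When the Mean Task Is Within One Standard Deviation of Zero

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-task linear representation learning there are initializations from which one gradient step on the head solves every task. They are exact fixed points of first-order MAML (FO-MAML), so dropping the Hessian causes no bias at them. We ask whether FO-MAML stays near them. For task heads with mean $\mu$, covariance $C$ and no skew, we prove that they attract FO-MAML if $\mu^\top C^{-1}\mu<1$ and are unstable if $\mu^\top C^{-1}\mu>1$. This holds for every inner step size and every sufficiently small outer step size.

Below the threshold, FO-MAML converges from any initial principal angle short of $90^\circ$, even with one task per batch. Above it, almost no trajectory converges to a perfect initialization, and we establish two other behaviors. The features can rotate forever around a fixed predictor, which is determined by an explicit convex program. Alternatively, the meta-loss can first become arbitrarily small and then arbitrarily large, while the learned subspace stays accurate. The instability also occurs in every smooth network with a scalar feature. In the linear model, randomly flipping the sign of each task's labels removes it.

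## 1 Introduction

Model-Agnostic Meta-Learning (MAML) trains an initialization so that a gradient step on a new task gives a good model (Finn et al., 2017). Its exact gradient contains a Hessian, which is commonly dropped. Theory has mostly treated the resulting algorithm, FO-MAML, as MAML with a bias proportional to the inner step size.

Collins, Mokhtari, Oh and Shakkottai (2022) proved that MAML, its head-only variant ANIL, and their first-order versions recover a shared linear representation. One of their four guarantees carries an extra hypothesis: for FO-MAML, the average of the task heads must be very close to zero. They attribute this to bias, and give a simulation with a large mean in which FO-MAML does not converge linearly.

At the solution in their model, however, the bias is exactly zero. One adaptation step solves every task, so every first-order meta-gradient vanishes. This suggests the following question.

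> *If FO-MAML reaches a nearly perfect initialization, does it stay there? If not, where does it go?*

**Main contributions.** We work in the infinite-sample model of Collins et al., with heads whose third central moments vanish. Let $\rho=\mu^\top C^{-1}\mu$ be the squared number of standard deviations between the mean head and zero.

- **A sharp threshold.** If $\rho<1$, FO-MAML converges to a perfect initialization from any initial principal angle distance below one (Theorem 1). If $\rho>1$, it does so from almost no starting point (Theorem 2). Shrinking the step sizes does not move the threshold.
- **Perpetual rotation.** For $\rho>1$, generic $(\mu,C)$ and small inner step size, there are trajectories on which the features rotate at constant speed and the predictor does not change. We compute the predictor and the speed. These trajectories are attracting just above the threshold, and for nearly isotropic $C$ (Theorem 3).
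- **Learning followed by blow-up.** If $\rho>1$ and $\mu$ is an eigenvector of $C$, there are initializations of the form used by Collins et al. from which the meta-loss falls below any given level and later exceeds any given level (Theorem 4).
- **Scope and remedy.** The instability does not require a linear network (Proposition 1). Random label signs restore convergence in the linear model without any condition on the mean or skew (Corollary 1).

**Related work.** The closest result is Theorem 3 of Collins et al. (2022), a sufficient condition for FO-MAML to recover the subspace. We compare it with Theorem 1 in Section 4. Yüksel et al. (2024) analyzed first-order ANIL with finite samples and excess width, for centered isotropic heads. They left FO-MAML and nonzero means outside their theory.

The negative results for FO-MAML that we know concern bias: the method settles away from the stationary points of the MAML objective (Fallah et al., 2020; Likhosherstov et al., 2021; Beikmohammadi et al., 2026). Here the global minimizers are exact fixed points, and it is their stability that fails. To our knowledge, neither the threshold nor the two behaviors above it have been described before. Appendix A gives further credits.

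**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, $O(k)$ is the orthogonal group, and $\mathbf e_j$ is the $j$-th basis vector. A prime marks a quantity after the inner step, and a superscript $+$ marks it after the outer step. A linear map is *Hurwitz* if all its eigenvalues have negative real part. "Almost every" refers to Lebesgue measure.

## 2 Problem Formulation

Let $d>k$, and let $B_*\in\mathbb R^{d\times k}$ have orthonormal columns. A task is a linear regression problem with isotropic inputs and regressor $B_*\theta$, where the head $\theta\in\mathbb R^k$ is random. Write
$$\mu=\mathbb E\theta,\qquad \xi=\theta-\mu,\qquad C=\mathbb E[\xi\xi^\top],\qquad M=C+\mu\mu^\top,\qquad \rho=\mu^\top C^{-1}\mu .$$
The model consists of a representation $B\in\mathbb R^{d\times k}$ and a head $w\in\mathbb R^k$. With infinitely many samples per task, its loss is, up to a constant,
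$$\mathcal L_\theta(B,w)=\tfrac12\|Bw-B_*\theta\|^2 .$$
The principal angle distance $\operatorname{dist}(B,B_*)$ is the sine of the largest principal angle between the two column spaces. We write $\operatorname{dist}_t=\operatorname{dist}(B_t,B_*)$.

**Definition 1.** Fix an inner step size $\alpha>0$. An initialization $(B,w)$ is *normalized* if $w=0$, $\alpha B^\top B=I$ and $\operatorname{dist}(B,B_*)<1$. It is *perfect* if in addition $\operatorname{dist}(B,B_*)=0$. The set of perfect initializations is
$$\mathcal P=\{(\alpha^{-1/2}B_*Q,\,0):Q\in O(k)\}.$$

The conditions $w=0$ and $\alpha B^\top B=I$ are the ones used by Collins et al.

## 3 Algorithms

The inner step on task $\theta$ produces $(B'_\theta,w'_\theta)=(B,w)-\alpha\nabla\mathcal L_\theta(B,w)$. Exact MAML is gradient descent on the meta-loss
$$\mathcal F(B,w)=\mathbb E\,\mathcal L_\theta(B'_\theta,w'_\theta).$$
FO-MAML draws $n$ fresh independent tasks and, with outer step size $\beta$, sets
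$$(B,w)^+=(B,w)-\frac\beta n\sum_{i=1}^n\nabla\mathcal L_{\theta_i}(B'_{\theta_i},w'_{\theta_i}).$$
We write $n=\infty$ when the average is replaced by its expectation. This case includes full-batch training on a fixed finite set of tasks.

On $\mathcal P$ we have $B'_\theta w'_\theta=B_*\theta$ for every $\theta$. Thus $\mathcal F=0$ there, and neither algorithm moves.

### 3.1 Role of the Mean Task

Take $k=1$ and $B$ parallel to $B_*$, and let $m_j=\mathbb E\theta^j$. Define the scale error $S$ by $\alpha\|B\|^2=1+\alpha^2S$, and the predictor $\phi$ by $Bw=B_*\phi$. To first order in $(S,\phi)$, the error after adaptation is $\alpha^2(S\theta+\phi\theta^2)$.

Exact MAML correlates this error with its own derivatives, $\theta$ and $\theta^2$. This gives a positive semidefinite Gram matrix. FO-MAML correlates it with the adapted head and the adapted representation, which are proportional to $\theta$ and $1$:
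$$\begin{pmatrix}S\\ \phi\end{pmatrix}^{+}\approx\begin{pmatrix}S\\ \phi\end{pmatrix}-\alpha\beta\begin{pmatrix}2m_2&2m_3\\ m_1&m_2\end{pmatrix}\begin{pmatrix}S\\ \phi\end{pmatrix}.$$
A scale error moves the predictor through $m_1$, and the predictor moves the scale through $m_3$. This feedback overcomes the damping exactly when $m_1m_3>m_2^2$. Without skew, $m_1m_3-m_2^2=C(\mu^2-C)$. The step sizes only set the speed.

**Technical challenges.** For general $k$, the linearization is a non-symmetric operator on pairs consisting of a symmetric matrix and a vector. Its determinant does not decide stability, because there may be complex eigenvalues or an even number of unstable ones. Above the threshold we must also follow the nonlinear dynamics, and the meta-loss is not monotone along them.

## 4 Main Results

Theorems 1–4 use the following assumption. It holds for nondegenerate Gaussian heads, and its last part holds for any law that is symmetric about its mean.

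**Assumption 1 (Diverse heads without skew).** $C\succ0$, $\mathbb E\|\theta\|^6<\infty$, and $\mathbb E[\xi_i\xi_j\xi_l]=0$ for all $i,j,l$.

**Theorem 1 (Below the threshold).** *Let $\rho<1$. Fix any $\alpha>0$, any normalized initialization and any $\delta\in(0,1)$. There is $\beta_0>0$ such that for all $\beta\le\beta_0$ and $1\le n\le\infty$, with probability at least $1-\delta$, FO-MAML converges exponentially fast to a point of $\mathcal P$. If $n=\infty$, then moreover, for all $t$,*
$$\operatorname{dist}_t\le\Big(1-\tfrac12\alpha\beta\lambda_{\min}(M)\Big)^t\frac{\operatorname{dist}_0}{\sqrt{1-\operatorname{dist}_0^2}} .$$

To compare, let $\mu_*^2$ and $L_*^2$ be the smallest and largest eigenvalues of $M$, and let $\kappa_*=L_*/\mu_*$. Collins et al. require
$$\|\mu\|=O(k^{-3/2}\kappa_*^{-3}\mu_*),\qquad \operatorname{dist}_0=O(k^{-1/2}\kappa_*^{-1}),\qquad \alpha=O(k^{-1/2}L_*^{-1}).$$
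The condition $\rho<1$ is equivalent to $\mu^\top M^{-1}\mu<1/2$, so $\|\mu\|<\mu_*/\sqrt2$ already suffices. Theorem 1 has neither of the other two restrictions. On the other hand, their theorem allows skew and gives an explicit $\beta$, which ours does not.

**Corollary 1 (Random signs).** *Suppose only that $M\succ0$ and $\mathbb E\|\theta\|^6<\infty$. If the labels of each sampled task are multiplied by one independent uniform sign, the conclusions of Theorem 1 hold.*

Indeed, the signed head is symmetric about zero and has covariance $M$, while $\mathcal P$ is unchanged. The next theorem shows that the constant $1$ in Theorem 1 is exact.

**Theorem 2 (Above the threshold).** *Let $\rho>1$ and $n=\infty$. Fix any $\alpha>0$. For all but finitely many $\beta>0$, there is a neighborhood $\mathcal U$ of $\mathcal P$ such that the following hold for almost every $(B_0,w_0)$.*

*(a) The iterates lie outside $\mathcal U$ infinitely often.*

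*(b) If $\mu$ is not an eigenvector of $C$, the iterates do not converge to any $(B,w)$ with $\operatorname{dist}(B,B_*)<1$ and $\|w\|<\min\{\alpha^{-1/2},\sigma_{\min}(B)\}$.*

*(c) If $\|\mu\|^2>\operatorname{tr}C$ and $\theta$ has a density, the iterates do not converge to any global minimizer of $\mathcal F$.*

The region in (b) contains the one to which the analysis of Collins et al. confines the iterates. The head distribution in their large-mean simulation, $\mathcal N(10\cdot\mathbf 1_3,I)$, has $\rho=300$ and satisfies the hypothesis of (c). Exact MAML has no such linear instability for small $\beta$, since $\nabla^2\mathcal F\succeq0$ on $\mathcal P$.

### 4.1 Behavior above the threshold

Define
$$\phi_*=\arg\min\big\{\phi^\top C\phi:\ (\mu-\phi)^\top C^{-1}(\mu-\phi)\le1\big\},\tag{1}$$
$$\Omega=C\phi_*(\mu-\phi_*)^\top-(\mu-\phi_*)\phi_*^\top C .$$
For $\rho\le1$ we have $\phi_*=0$, which is the predictor of a perfect initialization. The same program describes FO-MAML beyond the threshold.

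**Theorem 3 (Rotating features).** *Let $\rho>1$ and $n=\infty$. There is $\alpha_0>0$ such that for all $\alpha\le\alpha_0$ and $\beta\le1$, FO-MAML has a trajectory*
$$B_t=B_0Q^t,\qquad w_t=Q^{-t}w_0,\qquad Q\in O(k),$$
*with $\operatorname{dist}_0=0$, $\alpha B_0^\top B_0=I+O(\alpha^2)$, $\mathcal F(B_t,w_t)=O(\alpha^4)$, and*
$$B_tw_t=B_*\phi_*+O(\alpha^2),\qquad Q=I+\alpha^3\beta\big(\Omega+O(\alpha^2)\big).$$
*The constants depend only on the law of $\theta$. The matrix $\Omega$ is nonzero if and only if $\mu$ is not an eigenvector of $C$.*

*Furthermore, for $(\mu,C)$ in an open subset of $\{\rho>1\}$, the set $\{(B_0R,R^\top w_0):R\in O(k)\}$ attracts all nearby trajectories exponentially fast. This open subset contains every pair with $\rho>1$ and $C$ a multiple of $I$. It also contains every pair with $\rho>1$ sufficiently close to any given pair with $\rho=1$.*

So, for generic task distributions just above the threshold, an open set of initializations leads to features that never stop turning. The predictor meanwhile settles one standard deviation from the mean task, up to $O(\alpha^2)$. This behavior costs little in meta-loss. The other one is destructive.

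**Theorem 4 (Learning followed by blow-up).** *Let $\rho>1$ and $n=\infty$, and suppose $\mu$ is an eigenvector of $C$. Fix any $\alpha>0$ and $\delta_0\in(0,1)$. There is a normalized initialization with $\operatorname{dist}_0=\delta_0$ that has the following property. For every $\Lambda>0$ and all sufficiently small $\beta$, there are times $t_1<t_2$ with*
$$\mathcal F(B_{t_1},w_{t_1})<1/\Lambda,\qquad \mathcal F(B_{t_2},w_{t_2})>\Lambda,\qquad \operatorname{dist}_t<1/\Lambda\ \text{ for }t_1\le t\le t_2 .$$
*If $k=1$, every normalized initialization outside $\mathcal P$ has this property.*

The eigenvector condition is automatic when $C$ is a multiple of $I$. In both Theorems 3 and 4 the subspace is accurate, so the principal angle distance alone cannot detect either behavior.

### 4.2 Nonlinear networks

Consider a model $x\mapsto w\,\psi_\vartheta(x)$ with a scalar head and squared loss. Here $\vartheta\mapsto\psi_\vartheta$ is any $C^2$ map from a Euclidean space to $L^2$ of the input law. The targets are $\theta f_*$, with $\|f_*\|_{L^2}=1$ and $\mathbb E|\theta|^3<\infty$. If $\psi_{\vartheta_*}=f_*/\sqrt\alpha$, then one inner step from $(\vartheta_*,0)$ solves every task.

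**Proposition 1.** *Suppose $\nabla_\vartheta\langle\psi_\vartheta,f_*\rangle\neq0$ at $\vartheta_*$, and $m_1m_3>m_2^2$. Then for every $\beta>0$, the Jacobian of FO-MAML with $n=\infty$ at $(\vartheta_*,0)$ has a real eigenvalue greater than one.*

By Cauchy–Schwarz, $m_1m_3>m_2^2$ for every positive, nonconstant amplitude $\theta$.

## 5 Proof sketch

**Reduction.** FO-MAML commutes with rotations of the hidden layer. After factoring these out, $\mathcal P$ becomes a single point. The Jacobian there has a stable block governing the subspace, and a block $I+\alpha\beta L$ governing the scale and the predictor. The operator $L$ depends only on $(\mu,C)$.

**The threshold.** The spectrum of $L$ is controlled by $N=C-\mu\mu^\top$, which is positive definite exactly when $\rho<1$. Eliminating the matrix variable leaves a $k\times k$ eigenvalue problem that is symmetric up to a rank-one term. For $\rho<1$ we dominate this term. For $\rho>1$ we remove it by an explicit change of variables, and find a positive eigenvalue by continuity.

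**Convergence.** Normalized initializations form an invariant manifold of the continuous-time dynamics, on which these dynamics reduce to Oja's subspace flow. This brings the iterates near $\mathcal P$ for every $\rho$. For $\rho<1$, a supermartingale argument keeps them there.

**Rotation.** As $\alpha\to0$, the optimality conditions of (1) give a nondegenerate equilibrium of the reduced dynamics. A reduced equilibrium is a trajectory that moves only by rotations of the hidden layer.

**Blow-up.** A discrete Oja step increases the norm of $B$ slightly. This pushes the iterates into a region where we construct a function that grows geometrically until the parameters are large.

## 6 Conclusion

Dropping the Hessian from MAML can change the stability of a global minimizer even where it introduces no bias. In linear representation learning without skew, the change occurs when the mean task is one standard deviation from zero.

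Our results assume infinitely many samples per task, and Theorems 2–4 concern the expected update. We do not treat the boundary case $\rho=1$. We also do not claim that rotation and blow-up are the only behaviors above the threshold.

## A Additional Related Work

**First-order methods.** Nichol et al. (2018) compare MAML and FO-MAML through an expansion in the inner step size. That expansion does not apply at $\mathcal P$, where the curvature in the head equals $1/\alpha$. Mishchenko et al. (2023) and Chayti and Jaggi (2024) give guarantees for first-order methods on related objectives. Charles and Rush (2021) construct losses on which federated averaging moves in circles, which is the nearest precedent we know for Theorem 3.

**Linear models.** Arnold et al. (2021) found, for scalar regression, both kinds of minimizer that appear in the proof of Theorem 2(c). Yüksel et al. (2024) report experiments in which FO-MAML succeeds with a nonzero mean. Their setting has finite samples and excess width, and Theorem 3 allows good performance above the threshold in any case.

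**Remedies.** Kao et al. (2022) propose resetting the head to zero. Rajendran et al. (2020) randomize labels across tasks to prevent memorization. Corollary 1 gives a different reason for such randomization.

**Tools.** The flow in Lemma 2 and its convergence are classical (Oja, 1989; Yan et al., 1994). Lemma 3 is the usual center-stable manifold argument, used in optimization by Lee et al. (2019). Appendix F follows Chetaev's method for proving instability.

## B General Lemmas

Choose coordinates in which $B_*$ consists of the first $k$ basis vectors, and identify $\theta$ with $B_*\theta$. Put
$$U=\sqrt\alpha\,B=\begin{pmatrix}X\\Y\end{pmatrix},\qquad v=w/\sqrt\alpha,\qquad \varepsilon=\alpha^2,\qquad h=\alpha\beta,$$
where $X\in\mathbb R^{k\times k}$. With $r=Uv-\theta$, the inner step is $U'=U-\varepsilon rv^\top$ and $v'=v-U^\top r$. The error after adaptation, $e=U'v'-\theta$, has the two forms
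$$e=\big[(1-\varepsilon\|v\|^2+\varepsilon r^\top Uv)I-UU^\top\big]r=U(I-\varepsilon vv^\top)v'-(1-\varepsilon v^\top v')\theta.\tag{2}$$
We have $\mathcal F=\frac12\mathbb E\|e\|^2$. For $x=(U,v)$, FO-MAML is
$$x^+=x+\frac hn\sum_if_{\theta_i}(x),\qquad f_\theta(x)=-\big(e\,v'^\top,\ \varepsilon^{-1}U'^\top e\big).\tag{3}$$
The field $f_\theta$ is polynomial in $x$, has degree at most three in $\theta$, and vanishes on $\mathcal P$. Let $f=\mathbb Ef_\theta$.

Where $X$ is invertible, define $\pi(x)=(S,\phi,H)$ by
$$G:=XX^\top=I+\varepsilon S,\qquad \phi=Xv,\qquad H=YX^{-1}.$$
By the polar decomposition of $X$, the map $\pi$ is a submersion whose fibers are the orbits $\{(UQ,Q^\top v):Q\in O(k)\}$. Also $\mathcal P=\pi^{-1}(0)$ and $\operatorname{dist}=\|H\|/\sqrt{1+\|H\|^2}$. The update commutes with this action of $O(k)$, so it induces a smooth *reduced map* on $(S,\phi,H)$.

**Lemma 1 (Reduced dynamics).** *Let $n=\infty$, and let $X$ and $X^+$ be invertible.*

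*(i) With $A=(I-\varepsilon vv^\top)\mathbb E[v'v'^\top]$ and $D=\mathbb E[(1-\varepsilon v^\top v')\theta v'^\top]\in\mathbb R^{k\times k}$,*
$$Y^+=Y(I-hA),\qquad H^+=H\big(I-hD(X^+)^{-1}\big).$$

*(ii) Suppose $H=0$. Put $z=G^{-1}\phi$, $a=\mu-\phi$ and $Z=S+((z+a)^\top\phi)I$. Then $e=\varepsilon\hat e$, where*
$$\hat e=\big(Z+(\xi^\top\phi)I\big)(a+\xi),\qquad p:=\mathbb E\hat e=Za+C\phi,\qquad \mathbb E[\hat e\xi^\top]=(Z+a\phi^\top)C.\tag{4}$$
*With $K=-\mathbb E[\hat e(z+a+\xi)^\top]$ and $g=p+\varepsilon z\,\mathbb E[(a+\xi)^\top\hat e]$,*
$$X^+=(I+h\varepsilon K)X,\qquad v^+=X^\top(z-hg).\tag{5}$$

*(iii) On $\{H=0\}$ the reduced map is $\mathrm{id}+h\mathcal R_{\varepsilon,h}$, where $\mathcal R_{\varepsilon,h}$ is jointly smooth in all its variables, including at $\varepsilon=0$. At $\varepsilon=0$ it is the following vector field $\mathcal R_0$, written in the coordinates $Z=S+(\mu^\top\phi)I$ and $\phi$, with $N_a=C-aa^\top$:*
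$$\dot\phi=-p,\qquad \dot Z=-\big[N_aZ+ZN_a+p(\mu+a)^\top+(\mu+a)p^\top+(\mu^\top p)I\big].\tag{6}$$

*(iv) For every $\varepsilon$, the Jacobian of the reduced map at $0$ is block diagonal, with blocks $H\mapsto H(I-hM)$ and $I+hL$. Here, with $N=C-\mu\mu^\top$ and $p=Z\mu+C\phi$,*
$$L(Z,\phi)=-\big(NZ+ZN+2p\mu^\top+2\mu p^\top+(\mu^\top p)I,\ \ p\big).\tag{7}$$

*Proof.* (i) The second form in (2) gives $Y^+=Y(I-hA)$ and $X^+=X(I-hA)+hD$. Hence $Y^+=H(X^+-hD)$.

(ii) We have $r=-(a+\xi)$, $v=X^\top z$, $\|v\|^2=z^\top\phi$ and $v'=X^\top(z+a+\xi)$. Substitute these into (2) and (3), and use that the third moments of $\xi$ vanish.

(iii) By (5),
$$S^+=S+h(KG+GK^\top)+h^2\varepsilon KGK^\top,\qquad \phi^+=(I+h\varepsilon K)(\phi-hGg).\tag{8}$$
At $\varepsilon=0$ we have $G=I$, $z+a=\mu$ and $g=p$. By (4) and $C\phi=p-Za$,
$$-K=p\mu^\top+ap^\top+ZC-aa^\top Z.\tag{9}$$
Now $\dot Z=K+K^\top-(\mu^\top p)I$, which is (6).

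(iv) The update commutes with $Y\mapsto-Y$, so $(S^+,\phi^+)$ is even in $H$. On $\mathcal P$ we have $D=MX$ and $X^+=X$, so (i) gives the $H$ block.

On $\{H=0\}$, the linear part of $\hat e$ at the origin is $(S+(\theta^\top\phi)I)\theta$ for every $\varepsilon$. All terms of $\mathcal R_{\varepsilon,h}$ that depend on $\varepsilon$ or $h$ are at least of second order in $(S,\phi)$. The remaining block is therefore obtained by linearizing (6), which gives (7). ∎

**Lemma 2 (Initial phase).** *Fix $\alpha$, a normalized initialization and $\delta>0$. Let $\mathcal K$ be the compact set of normalized initializations with distance at most $\operatorname{dist}_0$. There is $t_*>0$ such that, with probability tending to one as $h\to0$, uniformly in $n$, the iterates $x_t$ with $t\le t_*/h$ are within $\delta$ of $\mathcal K$, and $x_{\lfloor t_*/h\rfloor}$ is within $\delta$ of $\mathcal P$.*

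*Proof.* If $v=0$ and $U^\top U=I$, then $f(x)=((I-UU^\top)B_*MB_*^\top U,\,0)$. This is tangent to the manifold $\{v=0,\ U^\top U=I\}$, so the flow $\dot x=f(x)$ preserves that manifold. On it $D=MX$, so Lemma 1(i) gives $\dot H=-HM$ and $H(t)=H_0e^{-Mt}$. The flow thus stays in $\mathcal K$ and approaches $\mathcal P$. Choose $t_*$ at which it is within $\delta/2$ of $\mathcal P$.

Stop the iterates when they leave the unit neighborhood of $\mathcal K$. Up to step $t_*/h$, the accumulated sampling noise is a martingale with second moment $O(ht_*)$. Doob's and Gronwall's inequalities give $\max_{t\le t_*/h}\|x_t-x(th)\|\to0$ in probability. ∎

**Lemma 3 (Null sets).** *(i) Suppose the Jacobian $J$ of a $C^1$ map at a fixed point has spectral radius greater than one. Then the points whose orbits remain in a sufficiently small closed ball around the fixed point form a null set.*

*(ii) For all but finitely many $h$, preimages of null sets under $\mathrm{id}+hf$ are null.*

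*Proof.* (i) Split the space as $E^u\oplus E^c$, according to eigenvalues of modulus $>1$ and $\le1$. Choose norms and constants $\lambda_1>\lambda_2>1$ such that $J$ expands $E^u$ by at least $\lambda_1$ and $E^c$ by at most $\lambda_2$. On a small ball, the map differs from $J$ by a function with small Lipschitz constant.

Let $\Delta$ be the difference of two orbits in the ball. The inequality $\|\Delta^u\|\ge\|\Delta^c\|$ is then preserved, and under it $\|\Delta^u\|$ grows by a factor of at least $\lambda_2$ per step. Hence the closed set of trapped points meets each translate of $E^u$ at most once. Apply Fubini's theorem.

(ii) The polynomial $h\mapsto\det(I+hDf(0))$ equals one at $h=0$. Away from its roots, the Jacobian determinant of $\mathrm{id}+hf$ is a nonzero polynomial in $x$. The map is then a local diffeomorphism outside a null set, which gives the claim. ∎

## C The Spectrum at a Perfect Initialization

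Work in an orthonormal basis in which $N=\operatorname{diag}(\nu_1,\dots,\nu_k)$, with $\nu_1\le\dots\le\nu_k$. Interlacing gives $\nu_j>0$ for $j\ge2$. Since $\det N=(1-\rho)\det C$, the eigenvalue $\nu_1$ has the sign of $1-\rho$.

Let $\lambda\ne0$ satisfy $\lambda+\nu_i+\nu_j\ne0$ for all $i,j$, and put
$$\eta_{ij}=\frac{\lambda}{\lambda+\nu_i+\nu_j},\qquad W_{ij}=p_i\mu_j+\mu_ip_j .$$
By (7), the equation $L(Z,\phi)=\lambda(Z,\phi)$ says that
$$\lambda\phi=-p,\qquad \lambda Z_{ij}=-\eta_{ij}\big(2W_{ij}+\delta_{ij}\,\mu^\top p\big),\qquad p=Z\mu+C\phi .$$
Eliminating $Z$ and $\phi$, we see that $\lambda$ is an eigenvalue if and only if the following $k\times k$ matrix $\mathcal A(\lambda)$ is singular:
$$(\mathcal Ap)_i=\big((\lambda I+C)p\big)_i+2\sum_j\eta_{ij}W_{ij}\mu_j+\eta_{ii}\mu_i\,\mu^\top p.\tag{10}$$

**Lemma 4.** *If $\rho\le1$, then $L$ has no nonzero eigenvalue with nonnegative real part. If $\rho<1$, then $L$ is Hurwitz.*

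*Proof.* Suppose $\mathcal A(\lambda)p=0$ with $p\ne0$, $\lambda\neq0$ and $\operatorname{Re}\lambda\ge0$. By conjugation, assume $\operatorname{Im}\lambda\ge0$. Multiply (10) by $\bar p_i$, sum over $i$, and use $C=N+\mu\mu^\top$:
$$\sum_i(\lambda+\nu_i)|p_i|^2+|\mu^\top p|^2+\sum_{i,j}\eta_{ij}|W_{ij}|^2=-(\mu^\top p)\sum_i\eta_{ii}\mu_i\bar p_i.\tag{11}$$
Let $t_i=|\eta_{ii}|\le1$, $b_1=|\mu^\top p|$ and $b_2=\sum_it_i|\mu_i||p_i|$. The right side of (11) has modulus at most $b_1b_2$.

The function $|\lambda/(\lambda+\nu)|$ is nonincreasing in $\nu\ge0$, so $|\eta_{ij}|\ge\min(t_i,t_j)\ge t_it_j$. Expanding and applying Cauchy–Schwarz,
$$\sum_{i,j}|\eta_{ij}||W_{ij}|^2\ge2\Big(\sum_it_i\mu_i^2\Big)\Big(\sum_it_i|p_i|^2\Big)+2\Big|\sum_it_i\mu_ip_i\Big|^2\ge2b_2^2 .$$
Every summand on the left of (11) lies in the closed first quadrant, because $\eta_{ij}$ is a positive multiple of $|\lambda|^2+(\nu_i+\nu_j)\lambda$. The modulus of such a sum is at least $2^{-1/2}$ times the sum of the moduli. The left side therefore has modulus strictly greater than $(b_1^2+2b_2^2)/\sqrt2\ge b_1b_2$, a contradiction.

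Finally, $L(Z,\phi)=0$ is equivalent to $p=0$ and $NZ+ZN=0$. For $N\succ0$ this forces $Z=0$, and then $\phi=0$. ∎

**Lemma 5.** *If $\rho>1$, then $L$ has a real positive eigenvalue.*

*Proof.* Here $\nu_1<0$. Since $\nu_1=C_{11}-\mu_1^2$, also $\mu_1\ne0$. Let $\lambda_*=-(\nu_1+\nu_{j_*})$ be the smallest positive number of the form $-(\nu_1+\nu_j)$. Then $\lambda_*\le-2\nu_1$, and $\mathcal A$ is continuous on $(0,\lambda_*)$. On this interval put
$$q=(\tfrac\lambda2I+N)^{-1}\mu,\qquad s=\mu^\top q .$$
The function $s$ is decreasing, and $s(0)=\rho/(1-\rho)<-1$. Thus $s<-1$ throughout.

*Symmetrization.* By (10), $\mathcal A=\mathcal A_0+\frac\lambda2q\mu^\top$, where $\mathcal A_0$ is the symmetric matrix with quadratic form
$$p^\top\mathcal A_0p=p^\top(\lambda I+C)p+\sum_{i,j}\eta_{ij}W_{ij}^2.\tag{12}$$
For $p=q$ we have $W_{ij}=(\lambda+\nu_i+\nu_j)q_iq_j$. Substituting in (10) gives
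$$\mathcal Aq=(1+s)\mu+\tfrac\lambda2(1+5s)q .$$
Consequently
$$\mathcal A\Big(I-\frac{q\mu^\top}{1+5s}\Big)=\mathcal A_0-\frac{1+s}{1+5s}\mu\mu^\top=:\tilde{\mathcal A}.$$
The second factor on the left has determinant $(1+4s)/(1+5s)\ne0$. It therefore suffices to show that the symmetric matrix $\tilde{\mathcal A}(\lambda)$ is singular for some $\lambda\in(0,\lambda_*)$.

*The two endpoints.* As $\lambda\downarrow0$, each $\eta_{ij}$ tends to $0$ or $1$. So $\tilde{\mathcal A}$ has a limit, and this limit dominates $C-\mu\mu^\top/(1+4\rho)\succ0$.

As $\lambda\uparrow\lambda_*$, every $\eta_{ij}$ is bounded above and $\eta_{1j_*}\to-\infty$. For $p=\mathbf e_{j_*}$, the entry $W_{1j_*}$ is $\mu_1$ or $2\mu_1$. By (12), $p^\top\tilde{\mathcal A}p\to-\infty$. The smallest eigenvalue of $\tilde{\mathcal A}$ therefore vanishes somewhere in between. ∎

## D Proofs of Theorems 1 and 2

### D.1 Theorem 1

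By Lemmas 1(iv) and 4, the linearization of the reduced flow at $0$ is Hurwitz. Lyapunov's theorem gives a positive definite quadratic form $V$ in $\pi(x)$ and $c>0$ such that, for all small $\kappa>0$,
$$\langle\nabla V,f\rangle\le-2cV\quad\text{on }\mathcal U=\{V<\kappa\}.$$
Using a cutoff, modify $V$ outside $\mathcal U$ so that it is globally defined, has bounded second derivatives, and is at least $\kappa$ outside $\mathcal U$.

Each $f_\theta$ vanishes on $\mathcal P$ and is at most cubic in $\theta$. Hence $\mathbb E\|f_\theta\|^2=O(V)$ on $\mathcal U$. For small $h$ and every $n$, Taylor's theorem now yields
$$\mathbb E[V(x^+)\mid x]\le(1-ch)V(x)\qquad(x\in\mathcal U).\tag{13}$$

By Lemma 2, for small $h$ there is a time $t_0$ at which $V(x_{t_0})\le\delta\kappa/2$ with probability at least $1-\delta/2$. Condition on this event, and let $t_{\rm ex}$ be the first later exit time from $\mathcal U$. By (13), $V(x_{t\wedge t_{\rm ex}})$ is a nonnegative supermartingale, so $\mathbb P(t_{\rm ex}<\infty)\le\delta/2$. Also,
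$$\mathbb E\big[V(x_t)\mathbf 1_{t_{\rm ex}>t}\big]\le(1-ch)^{t-t_0}\kappa,$$
and the same bound holds up to a constant for the squared increments. By Markov's inequality and Borel–Cantelli, $V(x_t)$ and the increments decay exponentially, almost surely on $\{t_{\rm ex}=\infty\}$. The iterates then converge exponentially to a point of $\mathcal P$.

Now let $n=\infty$. By taking $\kappa$ and $h$ small, we can keep the whole trajectory as close to $\mathcal K$ as we wish. On $\mathcal K$ we have $DX^{-1}=M$. We may therefore assume that $h\|M\|\le1$ and $\|D(X^+)^{-1}-M\|\le\lambda_{\min}(M)/2$ at every step. Lemma 1(i) gives $\|H^+\|\le(1-h\lambda_{\min}(M)/2)\|H\|$, and the stated rate follows. ∎

### D.2 Theorem 2

Exclude the finitely many step sizes in Lemma 3(ii).

**Part (a).** By Lemmas 1(iv) and 5, the reduced map has an eigenvalue greater than one at $0$. By Lemma 3(i), and because $\pi$ is a submersion, the points whose orbits stay in $\mathcal U=\{\|\pi\|<\kappa\}$ form a null set for small $\kappa$. By Lemma 3(ii), the union of its iterated preimages is also null.

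**Part (b).** A limit of the iterates is a fixed point. By (a), it suffices to show that every fixed point in the stated region lies in $\mathcal P$.

At such a point $X$ is invertible and $\varepsilon\|v\|^2=\alpha\|w\|^2<1$. Also $\mathbb E[v'v'^\top]\succeq X^\top CX\succ0$. So the matrix $A$ of Lemma 1(i) is invertible, and $YA=0$ gives $Y=0$.

By (5), $K=0$ and $g=0$. Taking the trace of $K=0$ gives $\mathbb E[(a+\xi)^\top\hat e]=-z^\top p$, so $g=(I-\varepsilon zz^\top)p$. Since $\varepsilon\|z\|^2\le\|w\|^2/\sigma_{\min}^2(B)<1$, we get $p=0$. Now $K=0$ and (4) give
$$Z=-a\phi^\top,\qquad C\phi=(a^\top\phi)\,a .$$
If $\phi\ne0$, then $a\ne0$, and the symmetry of $Z$ makes $a$ parallel to $\phi$. Then $\phi$, and hence the nonzero vector $\mu=a+\phi$, is an eigenvector of $C$. This was excluded. So $\phi=0$ and $S=Z=0$.

**Part (c).** At a global minimizer $e=0$ almost surely, so $e$ vanishes as a polynomial in $\theta$. By (2), its quadratic part is $\varepsilon(\theta^\top Xv)\theta$. Hence $Xv=0$ and
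$$e=(cI-UU^\top)(Uv-\theta),\qquad c=1-\varepsilon\|v\|^2+\varepsilon\|Yv\|^2 .$$
The linear part gives $XX^\top=cI$ and $YX^\top=0$. If $c\ne0$, then $v=0$, $Y=0$ and $c=1$, so the point lies in $\mathcal P$ and (a) applies. If $c=0$, the constant part gives $YY^\top Yv=0$, so
$$X=0,\qquad Yv=0,\qquad \varepsilon\|v\|^2=1.\tag{14}$$

At a point satisfying (14), we have $v'=v$ and $U'v=\theta$. The functions $s=\|v\|^2-1/\varepsilon$ and $\phi=Xv$ vanish there and have independent differentials. To first order, (2) gives $B_*^\top e=\varepsilon(s+\theta^\top\phi)\theta$. By (3), again to first order,
$$\begin{pmatrix}s\\ \phi\end{pmatrix}^+=(I-hJ)\begin{pmatrix}s\\ \phi\end{pmatrix},\qquad J=\begin{pmatrix}2\operatorname{tr}M&2b^\top\\ \mu&M\end{pmatrix},$$
where $b=\mathbb E[\|\theta\|^2\theta]=(\operatorname{tr}M)\mu+2C\mu$. Using $M^{-1}\mu=C^{-1}\mu/(1+\rho)$ and $\det M=(1+\rho)\det C$, we obtain
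$$\det J=2\det C\,(\operatorname{tr}C-\|\mu\|^2)<0 .$$
So $J$ has a negative eigenvalue, and the Jacobian of FO-MAML has an eigenvalue greater than one. Cover the set (14) by the interiors of countably many balls from Lemma 3(i), and apply Lemma 3(ii). ∎

## E Proof of Theorem 3

**Step 1: an equilibrium of $\mathcal R_0$.** Since $\rho>1$, the origin is infeasible in (1) and the constraint is active. Put $a=\mu-\phi_*$ and $y=C^{-1}a$. The optimality conditions give $\gamma>0$ with
$$C\phi_*=\gamma y,\qquad a^\top y=1 .$$
Thus $N_a\succeq0$, and its kernel is spanned by $y$. For $Z_*=-\gamma yy^\top$ we have $p=0$ and $N_aZ_*=0$. So $(Z_*,\phi_*)$ is a zero of (6).

By (9), at this point $K=\gamma(ya^\top-ay^\top)=\Omega$. This vanishes exactly when $a$ is an eigenvector of $C$. Since $\mu=(I+\gamma C^{-2})a$, that happens exactly when $\mu$ is one.

**Step 2: nondegeneracy.** Let $(E,b)$ be a perturbation of $(Z,a)$, and let $\tilde p=Ea-(C+\gamma yy^\top)b$ be the induced perturbation of $p$. The Jacobian $L_\gamma$ of (6) is given by $\dot b=\tilde p$ and
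$$\begin{aligned}-\dot E={}&N_aE+EN_a+\gamma\big[(y^\top b)(ya^\top+ay^\top)+yb^\top+by^\top\big]\\&+\tilde p(\mu+a)^\top+(\mu+a)\tilde p^\top+(\mu^\top\tilde p)I .\end{aligned}\tag{15}$$
Define the linear functional
$$\ell(E,b)=y^\top Ey+2\big(y^\top(\mu+a)\big)\,y^\top b+\|y\|^2\mu^\top b .$$
Multiplying (15) by $y^\top$ on the left and $y$ on the right gives
$$\ell\big(L_\gamma(E,b)\big)=-4\gamma\|y\|^2\,y^\top b.\tag{16}$$

Suppose $L_\gamma(E,b)=0$. Then $\tilde p=0$, and $y^\top b=0$ by (16). With $N_a^\dagger$ the pseudoinverse, (15) gives, for some scalar $t$,
$$E=t\,yy^\top-\gamma\big(yb^\top N_a^\dagger+N_a^\dagger by^\top\big).$$
Hence $0=b^\top\tilde p=-\gamma\,b^\top N_a^\dagger b-b^\top Cb$. This forces $b=0$, and then $t=0$. So $L_\gamma$ is invertible.

**Step 3: the trajectory.** By the implicit function theorem, $\mathcal R_{\varepsilon,h}$ has a zero within $O(\varepsilon)$ of this equilibrium, uniformly in $h\in[0,1]$. Lift it by setting $X=G^{1/2}$, $Y=0$ and $v=X^{-1}\phi$.

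The next iterate lies in the same fiber of $\pi$, so it equals $(UQ,Q^\top v)$ for some $Q\in O(k)$. Equivariance gives the whole trajectory. By (5),
$$Q=G^{-1/2}(I+h\varepsilon K)G^{1/2}=I+h\varepsilon\big(\Omega+O(\varepsilon)\big).$$
The other estimates follow from $G=I+\varepsilon S$, $Bw=B_*\phi$ and $e=\varepsilon\hat e$.

**Step 4: attraction.** At this reduced fixed point, $D(X^+)^{-1}=M+O(\varepsilon)$. The Jacobian of the reduced map has the blocks $I+h(L_\gamma+O(\varepsilon))$ and $H\mapsto H(I-hM+O(h\varepsilon))$. If $L_\gamma$ is Hurwitz, both have spectral radius below one for small $\alpha$, because $h\le\alpha$. The Hurwitz property is open in $(\mu,C)$. It remains to verify it in the two stated cases.

*Isotropic covariance.* After rescaling and rotating, take $C=I$, $a=y=\mathbf e_1$ and $\mu=(1+\gamma)\mathbf e_1$. For $j\ge2$, (15) gives
$$\ddot b_1+(6+4\gamma)\dot b_1+4\gamma b_1=0,\qquad \ddot b_j+(4+\gamma)\dot b_j+(1+\gamma)b_j=0 .$$
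These stable equations govern $b$ and the first column of $E$. The other entries of $E$ do not feed back into them and contribute the eigenvalue $-2$.

*Near the threshold.* Let $(\mu,C)$ tend to a pair with $\rho=1$. Since $(1-\rho^{-1/2})\mu$ is feasible in (1), we have $\phi_*\to0$ and $\gamma=a^\top C\phi_*\to0$. So $L_\gamma$ tends to the operator $L$ of the limiting pair, written in the coordinates $(E,b)$.

The kernel of that operator is spanned by $(yy^\top,C^{-1}y)$. By (16), $\ell$ is a left null vector of it, and
$$\ell(yy^\top,C^{-1}y)=2\|y\|^4+4y^\top C^{-1}y>0 .$$
Thus $0$ is an algebraically simple eigenvalue. By Lemma 4, all the others have negative real part.

For nearby pairs, the zero eigenvalue continues to a real eigenvalue $\lambda$, whose eigenvector still satisfies $\ell(E,b)>0$ and $y^\top b>0$. Equation (16) gives $\lambda<0$. ∎

## F Proof of Theorem 4

Replacing $(v,\theta,h)$ by $(\alpha v,\alpha\theta,h/\varepsilon)$ sets $\varepsilon=1$ in (3). It preserves $\rho$ and multiplies $\mathcal F$ by a constant, so we assume $\varepsilon=1$. Choose coordinates with $C=\operatorname{diag}(c_1,\dots,c_k)$ and $\mu=\mu_1\mathbf e_1$, where $\mu_1>\sqrt{c_1}$. The first three moments of $\theta_1$ are positive.

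**Step 1: an invariant family.** Consider the states
$$U=[\mathbf u,\ b_2\mathbf e_2,\dots,b_k\mathbf e_k],\qquad \mathbf u=u\big(\chi\mathbf e_1+\sqrt{1-\chi^2}\,\mathbf e_{k+1}\big),\qquad v=-q\mathbf e_1 .$$
Their principal angle distance is $\sqrt{1-\chi^2}$. Start from $u=b_j=1$, $q=0$ and $\chi=\chi_0=\sqrt{1-\delta_0^2}$. For $k=1$, every normalized initialization outside $\mathcal P$ has this form up to symmetry. Put
$$s=u^2-1,\qquad T=1-q^2,\qquad \tau=\chi\theta_1,\qquad u'=Tu-q\tau .$$
The first coordinate of the adapted head is $v_1'=qs+u\tau$, and (2) gives
$$e=Tv_1'\mathbf u-(1+qv_1')\theta_1\mathbf e_1+\sum_{j\ge2}(b_j^2-1-qv_1')\theta_j\mathbf e_j .$$
The component of $e$ along $\mathbf u/u$ is
$$e_0=u'v_1'-\tau=(sT-uq\tau)(uq+\tau).$$
The third moments of $\xi$ vanish and $C$ is diagonal, so (3) preserves this family. Writing $x^+=x+h\dot x$, we obtain
$$\begin{aligned}\dot{\mathbf u}&=-T\,\mathbb E[v_1'^2]\,\mathbf u+\mathbb E[\theta_1v_1'(1+qv_1')]\,\mathbf e_1,\\ \dot b_j&=c_jb_j\,(1+q\,\mathbb Ev_1'-b_j^2),\\ \dot q&=\mathbb E[e_0u']+q(1-\chi^2)\,\mathbb E[\theta_1^2(1+qv_1')]+q\sum_{j\ge2}\dot b_j/b_j .\end{aligned}\tag{17}$$
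Also $s^+=s+h\dot s+h^2\|\dot{\mathbf u}\|^2$, where $\dot s=-2u\,\mathbb E[e_0v_1']$.

**Step 2: a box with two exits.** Fix $R>1$ and let
$$\mathcal B=\{0\le s,q\le R,\ \ \chi_0\le\chi\le1,\ \ 1\le b_j\le\bar b\},$$
where $\bar b^2$ is the maximum of $1+q\mathbb Ev_1'$ over these $s,q,\chi$. In Steps 2–4, implied constants may depend on $\mathcal B$ but not on $h$, and $h$ is sufficiently small.

In $\mathcal B$, the vector $\mathbf u^+$ is a positive multiple of $\mathbf u$ plus a nonnegative multiple of $\mathbf e_1$. Hence $\chi^+\ge\chi$. The map $b_j\mapsto b_j^+$ is increasing and sends both endpoints of $[1,\bar b]$ into that interval, so it preserves the interval.

At $s=0$ we have $\dot s=2q\,\mathbb E[\tau^2(q+\tau)]\ge0$. At $q=0$ we have $\dot q=us\,\mathbb E\tau\ge0$. By smoothness,
$$\dot s\ge-O(s),\qquad \dot q\ge-O(q),\qquad |\dot s|+|\dot q|=O(s+q).\tag{18}$$
So nonnegativity and positivity of $s$ and $q$ are preserved. The iterates can leave $\mathcal B$ only through $s>R$ or $q>R$.

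Initially $\dot{\mathbf u}=\mathbb E[\theta_1^2]\,\chi_0(\mathbf e_1-\chi_0\mathbf u)\ne0$. Thus $s>0$ after one step, and $s,q>0$ after two.

**Step 3: an increasing function.** Let $\bar\tau=\chi\mu_1$ and $c=\chi^2c_1<\bar\tau^2$ be the mean and variance of $\tau$. Define
$$q_0(s,\chi)=\frac{2s}{u\bar\tau+\sqrt{u^2\bar\tau^2+4s^2}}\in[0,1),\qquad T_0=1-q_0^2,$$
where $u=\sqrt{1+s}$. Then $sT_0=uq_0\bar\tau$. Set
$$\Gamma(s,\chi)=\frac{s}{1+s}\exp\Big(-\int_0^s\frac{q_0(\sigma,\chi)^2}{\sigma(1+\sigma)}\,d\sigma\Big),\qquad \hat q=\frac q{\prod_{j\ge2}b_j},\qquad \Phi=\hat q^2\,\Gamma .$$
The function $\Gamma$ is smooth on $s\ge0$ and nondecreasing in both arguments. It satisfies $\partial_s\Gamma/\Gamma=T_0/(su^2)$. On $\mathcal B$ we have $\Phi\asymp q^2s$.

We claim that on $\mathcal B$, for $s,q>0$,
$$\Theta:=2\hat q\,\dot{\hat q}\,\Gamma+\hat q^2\,\partial_s\Gamma\,\dot s\ \gtrsim\ q(s+q)^2,\tag{19}$$
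where $\dot{\hat q}$ is given by the chain rule. By (17), $\dot{\hat q}/\hat q\ge\mathbb E[e_0u']/q$. Therefore
$$\Theta\ge2\Phi\,\mathbb E\Big[e_0\Big(\frac{u'}q-\frac{T_0v_1'}{us}\Big)\Big].$$
Put $\tilde\tau=\tau-\bar\tau$, $\varsigma=uq+\bar\tau$ and $\zeta=sT/(uq)-\bar\tau$. Then $e_0=uq(\zeta-\tilde\tau)(\varsigma+\tilde\tau)$, and
$$\frac{u'}q-\frac{T_0v_1'}{us}=\frac{s+T_0}s(\zeta_1-\tilde\tau),\qquad \zeta_1=\frac{s}{u(s+T_0)}\Big(\frac{u^2}q-(u^2+T_0)q\Big)-\bar\tau .$$
Both $\zeta$ and $\zeta_1$ vanish at $q=q_0$. Factoring out $q_0-q$ and using $s+T_0=u^2-q_0^2$ gives
$$\zeta_1=(1+\omega)\zeta,\qquad \omega=\frac{q_0^2+T_0\,qq_0/(1+qq_0)}{s+T_0}\ge0 .$$
Since $\mathbb E\tilde\tau=\mathbb E\tilde\tau^3=0$, it follows that
$$\Theta\ge2\Phi\,uq\,\frac{s+T_0}s\,\big[\Pi+\omega\zeta(\varsigma\zeta-c)\big],\qquad \Pi=\varsigma\zeta^2-2c\zeta+c\varsigma.\tag{20}$$
Minimizing over $\zeta$, and separately using $2c\zeta\le\sqrt c\,(\zeta^2+c)$, gives the two bounds
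$$\Pi\ge\frac{c(\varsigma^2-c)}{\varsigma},\qquad \Pi\ge(\bar\tau-\sqrt c)(\zeta^2+c).\tag{21}$$

We next show that the bracket in (20) is at least $\Pi/2$. Its second term is negative only if $0<\zeta<c/\varsigma$, so assume this.

Then $q<q_0$, and hence $T>T_0$. Also $\zeta<\bar\tau$, which says $T/q<2T_0/q_0$. Together these give $q>q_0/2$. Since $s\ge q_0\bar\tau$, we have $\omega\le2q_0^2/s\le2q_0/\bar\tau$. Thus
$$\omega c\le2q_0\bar\tau\le4q\bar\tau\le2(\varsigma^2-c).$$
By the first bound in (21), $\omega\zeta(c-\varsigma\zeta)\le\omega c^2/(4\varsigma)\le\Pi/2$, as required.

On $\mathcal B$, the quantities $T_0$ and $\bar\tau-\sqrt c$ are bounded below by positive constants. So (20) and the second bound in (21) give $\Theta\gtrsim q^3(\zeta^2+c)$. Finally,
$$q^2(\zeta^2+c)\gtrsim(sT)^2+q^2\gtrsim(s+q)^2,$$
where the last inequality is checked separately for $q\le1/2$ and $q>1/2$. This proves (19).

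**Step 4: discrete steps.** By (18), $\hat q^+=\hat q+h\dot{\hat q}+O(h^2(s+q))$. Convexity of the square gives
$$(\hat q^+)^2\ge\hat q^2+2h\hat q\,\dot{\hat q}-O\big(h^2q(s+q)\big).$$
Monotonicity of $\Gamma$ gives
$$\Gamma(s^+,\chi^+)\ge\Gamma(s+h\dot s,\chi)=\Gamma+h\,\partial_s\Gamma\,\dot s+O\big(h^2(s+q)^2\big),$$
and this last quantity is nonnegative and $O(s+q)$. Multiplying the two bounds,
$$\Phi^+\ge\Phi+h\Theta-O\big(h^2q(s+q)^2\big).$$
By (19) and $q(s+q)^2\ge4q^2s$, there is $c'>0$ with $\Phi^+\ge(1+c'h)\Phi$. Now $\Phi$ is positive after two steps and bounded on $\mathcal B$. So the iterates leave $\mathcal B$ at a finite time $t_2$.

**Step 5: the meta-loss.** Choose $K_0$ such that $\theta_1$ is not almost surely constant on the event $\mathcal E=\{|\theta_1|\le K_0\}$. There is then $\sigma_0>0$, independent of $R$, such that $\mathbb E[(\tau-y)^2\mathbf 1_{\mathcal E}]\ge\sigma_0$ for all $y\in\mathbb R$ and $\chi\in[\chi_0,1]$.

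At time $t_2$ we have $\max(s,q)>R$ and $2\mathcal F\ge\mathbb E[e_0^2\mathbf 1_{\mathcal E}]$. For large $R$ there are two cases.

- If $q\ge1/2$, then $uq>\sqrt R/2$ and $2\mathcal F\ge\sigma_0(uq)^2(uq-K_0)^2$.
- If $q<1/2$, then $s>R$ and $2\mathcal F\ge\sigma_0(3s/4-uK_0)^2$.

Fix $R$ large enough that $\mathcal F>\Lambda$ in both cases.

By Lemma 2, for small $h$ there is a time $t_1$ at which $\mathcal F$ and $\operatorname{dist}$ are below $1/\Lambda$, and up to which $s,q\le1$. Hence $t_1<t_2$. Since $\chi$ is nondecreasing up to time $t_2$, the distance stays below $1/\Lambda$ on $[t_1,t_2]$. ∎

## G Proof of Proposition 1

Let $J$ be the derivative of $\psi$ at $\vartheta_*$. Put $A=J^*J$ and $g=J^*f_*\ne0$, and use the coordinates $\Delta=\vartheta-\vartheta_*$ and $u=\alpha w$. To first order,
$$w'=\sqrt\alpha\,\theta+\alpha\theta\,g^\top\Delta,\qquad \Delta'=\Delta+\theta ug,\qquad e=\sqrt\alpha\,\theta\big[(g^\top\Delta)f_*+J\Delta+\theta u\,Jg\big].$$
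The linearized outer step is therefore
$$\Delta^+=\Delta-\alpha\beta\big[m_2(A+gg^\top)\Delta+m_3u\,Ag\big],\qquad u^+=u-\alpha\beta\big[2m_1g^\top\Delta+m_2\|g\|^2u\big].$$
Take $u=1$, eliminate $\Delta$, and apply the Sherman–Morrison formula. For $\lambda>0$, this shows that $1+\alpha\beta\lambda$ is an eigenvalue whenever
$$\lambda+m_2\|g\|^2=2m_1m_3\,\frac{g^\top(\lambda I+m_2A)^{-1}Ag}{1+m_2\,g^\top(\lambda I+m_2A)^{-1}g}.\tag{22}$$
The denominator is at most $2$, because $m_2J(\lambda I+m_2A)^{-1}J^*\preceq I$ and $\|f_*\|_{L^2}=1$. Since $g$ lies in the range of $A$, the numerator tends to $\|g\|^2/m_2$ as $\lambda\downarrow0$.

The right side of (22) thus has lower limit at least $m_1m_3\|g\|^2/m_2>m_2\|g\|^2$ as $\lambda\downarrow0$, and it tends to zero as $\lambda\to\infty$. So (22) has a positive solution. ∎
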